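# Linear regions and VC dimension of deep residual networks in the neural ODE regime

Claude

*Autonomous unpublished manuscript*

## Abstract

A ReLU network of fixed width and depth $L$ can have exponentially many linear regions, and the VC dimension of such networks is of order $L^2$. We show that both properties disappear under the $1/L$ scaling that links residual networks to neural ordinary differential equations. For residual networks of width $d$ with bounded weights, the maximal number of linear regions is $\exp\big(\Theta((\log L)^{d-1})\big)$. For $d\geq 3$, the VC dimension lies between constant multiples of $L(\log L)^{d-1}$ and $L(\log L)^{d}$. This gives a margin-free generalization bound in which each parameter costs only a polylogarithm of the depth. The upper bounds need no regularity of the weights across layers, while the lower bounds hold for arbitrarily small and slowly varying weights. The results follow from a sharp geometric theorem on compositions of piecewise affine maps with bounded distortion.

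## 1 Introduction

Residual networks (He et al., 2016) are trained at very large depths, and their properly scaled limits are neural ordinary differential equations (neural ODEs, Chen et al., 2018). A basic model for this regime is

$$
H_0=x,\qquad H_{k+1}=H_k+\frac1L W_{k+1}\sigma(H_k),\quad 0\leq k\leq L-1, \tag{1}
$$

where $H_k\in\mathbb R^d$ and the matrices $W_k$ are bounded independently of $L$. In this paper, $\sigma(t)=\max(t,0)$ is applied coordinatewise.

Classical theory suggests that such depths should be very costly. The number of linear regions of a ReLU network can grow exponentially with $L$ (Montúfar et al., 2014; Telgarsky, 2016). With $p$ parameters, its VC dimension is of order $pL$ up to a logarithm (Bartlett et al., 2019). Depth is thus paid for twice: it adds parameters, and it multiplies the cost of each of them.

This tension motivates the work of Marion (2023), who proves a depth-independent generalization bound for (1) when the loss is Lipschitz and successive matrices differ by $O(1/L)$. That bound and its successors measure the network at a positive resolution. They leave open whether the classical measures of complexity really grow in the usual way for the model (1).

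One might expect that they do. In a feedforward ReLU network, the weights can be rescaled to be arbitrarily small without changing the regions or the classifier, so norm constraints have no effect on either quantity. We prove that the residual case is different. In both classical estimates, the depth $L$ is replaced by a power of $\log L$, and we identify this power.

**Contributions.** We prove that a composition of $L$ piecewise affine maps of $\mathbb R^d$, with boundedly many pieces per map and bounded distortion, has at most $\exp(O((\log L)^d))$ cells. We also show that this order is attained. For the class of Marion (2023), we deduce that the logarithm of the maximal number of linear regions is
$$
\Big(\Theta\Big(\frac{\log L}{d}\Big)\Big)^{d-1},
$$
uniformly for widths up to a constant multiple of $\log L$. We then obtain bounds of the same form for the VC dimension per parameter, with a gap of one factor $\log L$. To our knowledge, no improvement over the bounds for unconstrained networks was previously known for either quantity.

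**Organization of the paper.** Section 2 reviews earlier work. Section 3 contains the geometric theorem and the matching construction. Section 4 applies them to residual networks and compares the resulting bounds with existing ones. Section 5 concludes. The ideas are explained in the main text, and complete proofs are in the Appendix. Logarithms are in base 2, $\|\cdot\|$ is the Euclidean or spectral norm, and $c,C$ denote positive universal constants.

## 2 Related work

**Generalization in the large-depth limit.** Depth-independent bounds for residual networks and neural ODEs have been obtained through path norms (E et al., 2020), covering numbers (Marion, 2023), Chen–Fliess series (Hanson and Raginsky, 2024) and contraction inequalities (Huang et al., 2026). Like the bound of Bartlett et al. (2017), they require a Lipschitz loss or a margin. They do not control the number of regions or the VC dimension, which depend on arbitrarily small features of the network.

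**Linear regions and VC dimension.** The exponential constructions of Montúfar et al. (2014) and Telgarsky (2016) repeatedly fold the input space. Hanin and Rolnick (2019) prove much smaller bounds on average over random parameters, whereas our bounds hold for every admissible choice of weights. Upper bounds on the VC dimension usually rest on counting sign patterns of polynomials (Warren, 1968; Goldberg and Jerrum, 1995), and lower bounds on bit extraction (Bartlett et al., 1998, 2019). We use both tools.

**Piecewise affine dynamics and reversible computation.** Buzzi (2001) shows that piecewise isometries have zero entropy, and Kruglikov and Rypdal (2006) bound the entropy of piecewise affine maps by expansion rates. These works allow discontinuities and concern the exponential growth rate for iterates of one map. We consider arbitrary sequences of homeomorphisms and determine the subexponential order. Our construction borrows uncomputation from reversible computing (Bennett, 1989). Its reuse of occupied coordinates is in the spirit of Ben-Or and Cleve (1992) and Buhrman et al. (2014).

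## 3 Complexity bounds for piecewise affine compositions

We present the upper bound in Section 3.1 and the construction in Section 3.2.

### 3.1 Upper bound

**Model.** Let $m\geq1$ and $\Lambda\geq1$. An *$(m,\Lambda)$-chain* of length $L$ is a sequence of bijections $f_1,\dots,f_L$ of $\mathbb R^d$ with two properties.

- Each $f_k$ comes with a partition of $\mathbb R^d$ into at most $m$ convex *pieces*, on each of which it is affine.
- Each composition $g=f_t\circ\dots\circ f_{s+1}$ satisfies $\Lambda^{-1}\|x-y\|\leq\|g(x)-g(y)\|\leq\Lambda\|x-y\|$ for all $x,y$.

Write $F_k=f_k\circ\dots\circ f_1$ and $F_0=\mathrm{id}$. The *itinerary* of $x$ records, for each $k$, the piece of $f_k$ containing $F_{k-1}(x)$. A *cell* is the set of all points sharing an itinerary. By induction on $k$, cells are convex and every $F_k$ is affine on each cell. Any block of consecutive maps is again an $(m,\Lambda)$-chain.

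**Geometric analysis.** The trivial bound on the number of cells is $m^L$. A volume argument cannot improve it, since cells may be arbitrarily thin. We instead sort cells by the number of directions in which they are thick.

An *$r$-disc* is a closed Euclidean ball in an affine subspace of dimension $r$. A $0$-disc, of any radius, is a point. Set
$$
\varepsilon=\frac1{16\Lambda^4},\qquad \Gamma=(4\Lambda)^{6d^2},\qquad \gamma=\log(m\Gamma).
$$
Given a chain and a ball $B$ of radius $\rho>0$, count the cells whose intersection with $B$ contains an $r$-disc of radius $\varepsilon\rho$. Let $N_r(\ell)$ be the maximum of this count over all balls and all $(m,\Lambda)$-chains of length at most $2^\ell$, and put
$$
a_r(\ell)=\log\max\big(m,N_r(\ell)\big).
$$
Then $N_0(\ell)$ is the maximal total number of cells. At the other extreme, cells that are thick in $d-1$ directions are stacked like sheets, and a homeomorphism of bounded distortion preserves their order.

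**Proposition 1 (Cells that are thick in all but one direction).** *For every $\ell\geq0$, we have $a_{d-1}(\ell)\leq\gamma+\ell$.*

The main step relates two successive dimensions.

**Proposition 2 (Gain of one dimension).** *For $0\leq r\leq d-2$ and $\ell\geq0$,*
$$
a_r(\ell)\leq\gamma+\sum_{j=0}^{\ell}\big(j+2a_{r+1}(j)\big).
$$

The proof follows one point from each thick cell and merges adjacent blocks of layers in $\ell$ rounds. Merging may square the number of itineraries of a block. We undo this increase by passing to a subset of the points, on which every surviving cell of every block is thick in one more direction. The same subset works for all blocks, so we pay once per round, however many blocks there are. Solving the recursion gives the first main result.

**Theorem 1 (Number of cells under bounded distortion).** *Let $\ell=\lceil\log L\rceil$. The number $N$ of cells of an $(m,\Lambda)$-chain of length $L$ in $\mathbb R^d$ satisfies*
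$$
\log N\leq 3^{d-1}\binom{\ell+d-1}{d-1}\big(\ell+\log m+6d^2\log(4\Lambda)\big).
$$
*If $d\geq2$ and every cell is a cone other than $\{0\}$, the factor $3^{d-1}\binom{\ell+d-1}{d-1}$ may be replaced by $3^{d-2}\binom{\ell+d-2}{d-2}$.*

The theorem applies to invertible residual networks (Behrmann et al., 2019) whose branches are arbitrary ReLU networks with biases, and to piecewise affine normalizing flows. The dependence on $\Lambda$ is logarithmic. For fixed $d$ and $m$, producing $2^{L^\alpha}$ cells therefore requires a distortion of at least $2^{L^{\alpha-o(1)}}$.

### 3.2 Lower bound

**Model.** Let $e_1,\dots,e_d$ be the canonical basis. An *elementary map* has the form
$$
x\mapsto x+a\,\sigma(x_i-t)\,e_j .
$$
We say that it *reads* coordinate $i$, with coefficient $a$ and threshold $t$. A *word* is a composition of elementary maps. Its *length* is their number, and its *weight* is the sum of the absolute values of their coefficients.

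A word of small weight cannot fold space, but its small displacement can still encode a complicated function. We call $g:[0,1]\to[0,1]$ *$(i,T)$-realizable* if the following holds. For every $j\leq d$ and $\eta\in(0,1/2]$, there are $\lambda\in(0,\eta]$ and a word $w$ of length at most $T$ and weight at most $\eta$, reading only coordinates $i,\dots,d$, such that
$$
\|w(se_i)-se_i-\lambda g(s)e_j\|\leq\eta\lambda\qquad\text{for all }s\in[0,1]. \tag{2}
$$

**Construction.** To compute $h\circ g$, we write $g$ in the next coordinate, compute $h$ from it at a much smaller amplitude, and undo the computation of $g$. The last step is close to the identity, so it almost preserves the small displacement carrying the result.

**Proposition 3 (Composition by conjugation).** *If $g$ is $(i,T)$-realizable and $h$ is $(i+1,T')$-realizable, then $h\circ g$ is $(i,2T+T')$-realizable.*

Each additional coordinate thus multiplies the number of compositions by $q$, at the price of a factor $2^q$ in length. We write $\tau^{\circ D}$ for the $D$-th iterate of $\tau$.

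**Theorem 2 (Iteration by maps close to the identity).** *Let $\tau:[0,1]\to[0,1]$ be continuous and piecewise affine with $b$ pieces, with $\tau(0)=0$. For all integers $d,q\geq1$, the iterate $\tau^{\circ q^d}$ is $(1,2^{q(d-1)}b^q)$-realizable in $\mathbb R^d$.*

*In particular, there are words of length at most $2^{qd}$ and arbitrarily small weight for which every partition into convex sets of affinity has at least $2^{q^d-1}$ members.*

A word of small enough weight is a $(2,\Lambda)$-chain for any given $\Lambda>1$. Hence, for fixed $d$, $m\geq2$ and $\Lambda>1$, the maximal number of cells is $\exp(\Theta((\log L)^d))$.

## 4 Complexity bounds for deep residual networks

We state the results in Section 4.1 and compare them with earlier bounds in Section 4.2.

### 4.1 Model and generalization bound

**Model.** Let $d,L\geq2$, and let $F_{\mathbf W}(x)=H_L$ be the output of (1), where $\mathbf W=(W_1,\dots,W_L)$. For $R>0$ and $K\in(0,\infty]$, we consider the class of Marion (2023),
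$$
\mathcal W=\Big\{\mathbf W:\ \max_k\sum_{i,j}|W_{k,ij}|\leq R,\quad \max_{k,i,j}|W_{k+1,ij}-W_{k,ij}|\leq \frac KL\Big\}.
$$
Our upper bounds use only the weaker condition $\max_k\|W_k\|\leq R$.

The *activation pattern* of $x$ lists the positive coordinates of $H_0,\dots,H_{L-1}$. The inputs sharing a pattern form a *linear region*. We denote by $\mathcal N(\mathcal W)$ the largest number of regions of a network in the class.

For $\mathcal V\subseteq\mathcal W$, let $\mathrm{VC}(\mathcal V)$ be the VC dimension of the classifiers $x\mapsto\mathbf 1\{F_{\mathbf W}(x)_1>0\}$, $\mathbf W\in\mathcal V$. By homogeneity, restricting the inputs to a ball centered at the origin changes neither quantity. Finally, let
$$
E=3^{d-2}\binom{\ell+d-2}{d-2}\big(\ell+18d^2(1+R)\big),\qquad \ell=\lceil\log L\rceil .
$$

**Statistical analysis.** For $L\geq2R$, the layers form a $(2^d,e^{2R})$-chain whose cells are cones. Conversely, a network of width $d$ can implement words in dimension $d-1$. The two results of Section 3 therefore match again.

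**Theorem 3 (Number of linear regions).** *We always have $\log\mathcal N(\mathcal W)\leq E$. If $2\leq d\leq c\log L$, then, for all $R,K>0$,*
$$
\Big(\frac{c\log L}{d}\Big)^{d-1}\leq\log\mathcal N(\mathcal W)\leq(1+R)\Big(\frac{C\log L}{d}\Big)^{d-1}.
$$

This does not immediately bound the VC dimension, because the set of patterns that occur depends on the weights. However, that set can be determined in $\ell$ rounds of polynomial sign tests, by merging adjacent blocks of layers. The usual layer-by-layer argument needs $L$ rounds.

**Proposition 4 (From regions to VC dimension).** *Let $\mathcal V$ be a set of weights contained in an affine subspace of dimension $p\geq1$. Suppose that, for each $\mathbf W\in\mathcal V$, every block of consecutive layers has at most $N$ activation patterns as its input ranges over $\mathbb R^d$. Then*
$$
\mathrm{VC}(\mathcal V)\leq Cp\log L\,\big(\log N+d\log(dL)\big).
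$$

**Theorem 4 (VC dimension of deep residual networks).** *If $\mathcal V\subseteq\mathcal W$ lies in an affine subspace of dimension $p\geq1$, then*
$$
\mathrm{VC}(\mathcal V)\leq CpE\log L .
$$
*If $3\leq d\leq c\log L$ and $L\geq C(1+R^{-1}+K^{-1})$, then*
$$
L\Big(\frac{c\log L}{d}\Big)^{d-1}\leq \mathrm{VC}(\mathcal W)\leq(1+R)\,L\log L\,\Big(\frac{C\log L}{d}\Big)^{d-1}.
$$

Now consider $n$ i.i.d. observations from any distribution on $\mathbb R^d\times\{0,1\}$. Let $\mathscr R(\mathbf W)$ and $\widehat{\mathscr R}_n(\mathbf W)$ be the population and empirical misclassification rates.

**Corollary 1 (Margin-free generalization bound).** *Let $\mathcal V$ be as in Theorem 4 and let $\delta\in(0,1)$. With probability at least $1-\delta$, every $\mathbf W\in\mathcal V$ satisfies*
$$
\mathscr R(\mathbf W)\leq\widehat{\mathscr R}_n(\mathbf W)+C\sqrt{\frac{pE\log L+\log(1/\delta)}{n}} .
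$$
*Under the conditions of the second part of Theorem 4, any algorithm that learns the whole class $\mathcal W$ to a small constant error, with high constant probability, needs at least $L(c\log L/d)^{d-1}$ observations, even without label noise.*

For example, suppose that the weights of a neural ODE are expanded on $J$ fixed functions of time, as in Massaroli et al. (2020), and that the equation is solved with $L$ Euler steps. Then $p=Jd^2$. For fixed $d$ and $R$, the VC dimension is $O(J(\log L)^d)$, whatever the basis.

### 4.2 Comparison with other bounds

The table gives the orders in $L$ for fixed $d\geq3$ and $R,K>0$. The unconstrained orders are the classical ones. Appendix A.9 checks that they hold for the architecture (1).

| | Unconstrained weights | Class $\mathcal W$ |
|---|---|---|
| Logarithm of the number of regions | $\Theta(L)$ | $\Theta((\log L)^{d-1})$ |
| VC dimension | $\Theta(L^2)$ | $\Omega(L(\log L)^{d-1})$ and $O(L(\log L)^d)$ |

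Compared with Bartlett et al. (2019), we gain a factor $L^{1-o(1)}$ at fixed width. The gain concerns narrow networks, and a restriction of this kind is necessary. For fixed $R$ and $K$, Theorem 3 and monotonicity in $d$ show that $\log\mathcal N(\mathcal W)=L^{o(1)}$ if and only if $d=o(\log L)$.

The bound of Marion (2023) is independent of $L$ and polynomial in $d$. It requires a Lipschitz loss, has a constant exponential in $R$, and contains a term of order $\sqrt K\,n^{-1/4}$. Corollary 1 concerns the classification error itself, grows like $\sqrt{1+R}$, has rate $n^{-1/2}$ and does not involve $K$. Neither bound implies the other.

Our lower bounds also clarify the role of $K$. No positive value of $K$, however small, gives a depth-independent guarantee for the classification error, and all positive values give the orders in the table. This is consistent with the Lipschitz-based bounds, because the networks we construct have extremely small margins.

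## 5 Conclusion

Bounded distortion limits what depth can achieve in fixed dimension, at every resolution. For residual networks in the neural ODE regime, the number of linear regions is quasi-polynomial in the depth, with an exponent that we determine exactly. The VC dimension is nearly linear in the number of parameters. A factor $\log L$ between our two bounds on the VC dimension remains open. Smooth activations are another open case, since our argument relies on the convexity of the cells.

---

# Appendix

**Organization of the Appendix.** Sections A.1 to A.6 prove the results of Section 3, and Sections A.7 to A.10 those of Section 4.

## A Proofs

The *blocks of level $j$* are the nonempty sets $\{i2^j+1,\dots,(i+1)2^j\}\cap\{1,\dots,L\}$, for integers $i\geq0$. Each block of level $j+1$ is the union of at most two blocks of level $j$.

### A.1 Two preliminary lemmas

The first lemma places thick cells along a common transversal.

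**Lemma 1.** *Let $0\leq r\leq d-1$. Suppose that $N\geq1$ distinct cells of a chain each contain an $r$-disc of radius $\varepsilon$ lying in the unit ball. Then there is a set $P$ of at least $N/\Gamma$ points, lying in distinct cells, such that:*

1. *$P$ lies in an affine subspace of dimension $d-r$, and $\operatorname{diam}P\leq\varepsilon/(4\Lambda^2)$;*
2. *the cell of each $x\in P$ contains an $r$-disc $\Delta_x$ with center $x$ and radius $\varepsilon/2$;*
3. *$\operatorname{dist}(y,\operatorname{aff}\Delta_x)\geq\|x-y\|/2$ for all $x,y\in P$.*

*Proof.* Write each disc as $\{o+Uz:\|z\|\leq\varepsilon\}$, where $U\in\mathbb R^{d\times r}$ has orthonormal columns. Let $\kappa=1/(32\Lambda^2)$.

For $\delta\leq1$, the unit ball of a normed space of dimension $k$ can be partitioned into at most $(5/\delta)^k$ sets of diameter at most $\delta$. Group the discs so that, within a group, the centers differ by at most $\kappa\varepsilon$ and the matrices by at most $\kappa$ in spectral norm. The number of groups is at most
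$$
\Big(\frac5{\kappa\varepsilon}\Big)^d\Big(\frac5\kappa\Big)^{dr}\leq(2560\Lambda^6)^{d^2}\leq\Gamma .
$$
Keep the largest group, fix a member $(o_0,U_0)$, and let $\mathcal T=o_0+\ker U_0^\top$.

For each member $(o,U)$, we have $\|U_0^\top U-I\|\leq\kappa$. The equation $U_0^\top(o-o_0+Uz)=0$ therefore has a solution with $\|z\|\leq2\kappa\varepsilon$. Let $P$ consist of the resulting points $x=o+Uz\in\mathcal T$. Each is within $3\kappa\varepsilon$ of $o_0$, which gives the first property. The second follows from $2\kappa\leq1/2$.

Finally, for $y\in P$,
$$
\|U^\top(y-x)\|=\|(U-U_0)^\top(y-x)\|\leq\kappa\|y-x\|.
$$
The distance from $y$ to $\operatorname{aff}\Delta_x$ is thus at least $\sqrt{1-\kappa^2}\,\|y-x\|$. For $r=0$, the matrices are empty and the same proof applies with $x=o$. ∎

The second lemma finds one scale that suits many sets simultaneously.

**Lemma 2.** *Let $P\subset\mathbb R^d$ be finite, and let $\mathcal C$ be a family of at most $M$ subsets of $P$ that cover $P$, with $|P|>M$. There are $\rho>0$ and a set $P'\subseteq P$, contained in a ball of radius $\rho$, such that $|P'|\geq|P|/M$ and the following holds. Whenever $A\in\mathcal C$ and $x\in A\cap P'$, some $y\in A$ satisfies $\|x-y\|\geq\rho$.*

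*Proof.* As long as some $A\in\mathcal C$ has a positive number of remaining points that is smaller than $|P|/M$, delete those points. Each set is used at most once, so fewer than $|P|$ points are deleted. The remaining set $P^\circ$ is nonempty, and each nonempty intersection $A\cap P^\circ$ has at least $|P|/M>1$ points. Define
$$
\rho=\min_{A\in\mathcal C,\ x\in A\cap P^\circ}\ \max_{y\in A\cap P^\circ}\|x-y\|>0 .
$$
If the minimum is attained at $(A_*,x_*)$, the set $P'=A_*\cap P^\circ$ has all the required properties. ∎

### A.2 Proof of Proposition 1

Conjugating by a similarity preserves the class of chains, so we may take the ball in the definition of $N_r(\ell)$ to be the unit ball. Apply Lemma 1 with $r=d-1$. The set $P$ lies on a line.

Let $x,y,z\in P$ with $y$ strictly between $x$ and $z$. Suppose that $F_s(x)$ and $F_s(z)$ belong to the same piece of $f_{s+1}$. We show that $F_s(y)$ belongs to it too.

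The preimage under $F_s$ of the segment $[F_s(x),F_s(z)]$ is a continuous path from $x$ to $z$. It stays within $\Lambda^2\|x-z\|$ of $x$, hence within $(\Lambda^2+1)\operatorname{diam}P\leq\varepsilon/2$ of $y$. By the third property of Lemma 1, the hyperplane $\operatorname{aff}\Delta_y$ separates $x$ from $z$. The path crosses this hyperplane, necessarily at a point $y'\in\Delta_y$. By convexity, $F_s(y')$ lies in the piece under consideration. So does $F_s(y)$, since $y$ and $y'$ have the same itinerary.

Each map of the chain thus divides $P$ into at most $m$ intervals, and separates at most $m-1$ pairs of consecutive points. Every such pair is separated by some map. Hence $|P|\leq1+2^\ell(m-1)\leq m2^\ell$, and $N_{d-1}(\ell)\leq\Gamma m2^\ell$. ∎

### A.3 Proof of Proposition 2

Take a chain of length $L\leq2^\ell$, normalize the ball as above, and let $P$ be given by Lemma 1. For a block $I=\{s+1,\dots,t\}$, the *$I$-cell* of $x\in P$ is the cell of the chain $(f_k)_{k\in I}$ that contains $F_s(x)$.

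**Step 1: two points in the same $I$-cell give a thick direction.** Suppose that $x,y\in P$ have the same $I$-cell and that $\|x-y\|\geq\rho>0$. We claim that this cell contains an $(r+1)$-disc of radius $\rho/(8\Lambda^3)$, lying within distance $\rho/\Lambda$ of $F_s(x)$.

The map $F_s$ is affine on $\Delta_x$ and contracts distances by a factor of at most $\Lambda$. Hence $F_s(\Delta_x)$ contains the disc with center $F_s(x)$ and radius $\varepsilon/(2\Lambda)$ in an $r$-dimensional plane $\Pi=F_s(x)+V$. Since all points of $\Delta_x$ have the same itinerary, $F_s(\Delta_x)$ lies in the $I$-cell of $x$.

We have $\|F_s(y)-F_s(x)\|\leq\Lambda\operatorname{diam}P\leq\varepsilon/(4\Lambda)$. The orthogonal projection of $F_s(y)$ onto $\Pi$ therefore belongs to $F_s(\Delta_x)$, and
$$
\operatorname{dist}(F_s(y),\Pi)\geq\frac{\operatorname{dist}(y,\Delta_x)}{\Lambda}\geq\frac{\|x-y\|}{2\Lambda}\geq\frac{\|F_s(y)-F_s(x)\|}{2\Lambda^2}.
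$$
Let $v$ be the unit vector in the direction $F_s(y)-F_s(x)$. We have shown that $\operatorname{dist}(v,V)\geq\theta$, where $\theta=1/(2\Lambda^2)$.

Put $\alpha=\rho/\Lambda$. Then $\alpha\leq\|F_s(y)-F_s(x)\|\leq\varepsilon/(4\Lambda)$. By convexity, the $I$-cell contains
$$
F_s(x)+\big\{u+\zeta v:\ u\in V,\ \|u\|\leq\alpha/2,\ 0\leq\zeta\leq\alpha/2\big\}.
$$
Any vector $z=u+\zeta v$ with $u\in V$ satisfies $|\zeta|\leq\|z\|/\theta$ and $\|u\|\leq2\|z\|/\theta$. The displayed set thus contains the $(r+1)$-disc with center $F_s(x)+\alpha v/4$ and radius $\theta\alpha/4=\rho/(8\Lambda^3)$. It lies within $\alpha$ of $F_s(x)$, which proves the claim.

**Step 2: merging blocks.** Let $Q_j=\max(m,N_{r+1}(j))$ and $M_j=2^{\ell-j}Q_j^2$. We construct nonempty sets $P=P_0\supseteq P_1\supseteq\dots\supseteq P_\ell$ such that $|P_{j+1}|\geq|P_j|/M_j$ and, for every block $I$ of level $j$, the points of $P_j$ have at most $Q_j$ distinct $I$-cells. This holds at level $0$ because each map has at most $m$ pieces.

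Suppose that $P_j$ has been constructed. If $|P_j|\leq M_j$, take any single point as $P_{j+1}$.

Otherwise, partition $P_j$ according to the $I$-cell, for each block $I$ of level $j+1$. Each partition has at most $Q_j^2$ classes, so there are at most $M_j$ classes in total. Apply Lemma 2 to the family of all these classes. It gives $\rho>0$ and a set $P_{j+1}$ of the required size, contained in a ball $B(x_*,\rho)$.

Fix a block $I=\{s+1,\dots,t\}$ of level $j+1$. Every $x\in P_{j+1}$ shares its $I$-cell with a point of $P$ at distance at least $\rho$. By Step 1, this cell contains an $(r+1)$-disc of radius
$$
\frac{\rho}{8\Lambda^3}=\varepsilon\cdot2\Lambda\rho
$$
inside the ball $B(F_s(x_*),2\Lambda\rho)$. This ball does not depend on $x$. Since $(f_k)_{k\in I}$ is a chain of length at most $2^{j+1}$, there are at most $N_{r+1}(j+1)$ such cells. This completes the construction.

**Step 3: conclusion.** There is a single block at level $\ell$, and the points of $P$ have distinct itineraries. Hence $|P_\ell|\leq Q_\ell$, and
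$$
N_r(\ell)\leq\Gamma\,Q_\ell\prod_{j=0}^{\ell-1}2^{\ell-j}Q_j^2 .
$$
Taking logarithms gives the result. ∎

### A.4 Proof of Theorem 1

We show by induction on $k\in\{0,\dots,d-1\}$ that, for all $\ell\geq0$,
$$
a_{d-1-k}(\ell)\leq3^k\binom{\ell+k}{k}(\gamma+\ell).
$$
The case $k=0$ is Proposition 1. Assume the bound for some $k\leq d-2$. Proposition 2 and the identity $\sum_{j=0}^\ell\binom{j+k}{k}=\binom{\ell+k+1}{k+1}$ give
$$
a_{d-2-k}(\ell)\leq(\gamma+\ell)\Big[\ell+1+2\cdot3^k\binom{\ell+k+1}{k+1}\Big]\leq3^{k+1}\binom{\ell+k+1}{k+1}(\gamma+\ell).
$$
The case $k=d-1$ proves the first statement.

A cone other than $\{0\}$ contains a segment $\{su:1/2\leq s\leq1\}$ with $\|u\|=1$. This is a $1$-disc of radius $1/4\geq\varepsilon$ in the unit ball. Under the additional assumption we thus have $N\leq N_1(\ell)$, and the case $k=d-2$ applies. ∎

### A.5 Proof of Proposition 3

We use two facts about a word $w$ of weight $\omega$.

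- If $\omega\leq1$, then $w-\mathrm{id}$ is Lipschitz with constant at most $e^\omega-1\leq2\omega$.
- If $\omega\leq1/2$, then $w^{-1}$ is a word of the same length, reading the same coordinates, with weight at most $2\omega$. Indeed, an elementary map is inverted by replacing $a$ with $-a$ when $i\neq j$, and with $-a/(1+a)$ when $i=j$.

Fix $j$ and $\eta\in(0,1/2]$. First choose a word $v$ and an amplitude $\lambda'\leq\eta$ satisfying (2) for $h$, with input coordinate $i+1$, output coordinate $j$ and tolerance $\eta$. Then choose $u$ and $\lambda$ satisfying (2) for $g$, with input coordinate $i$, output coordinate $i+1$ and tolerance $\lambda'$.

The map $v_\lambda(x)=\lambda v(x/\lambda)$ is a word with the same coefficients as $v$ and rescaled thresholds. Define
$$
w=u^{-1}\circ v_\lambda\circ u .
$$
This word has length at most $2T+T'$ and weight at most $4\eta$, and it reads only coordinates $i,\dots,d$.

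For $s\in[0,1]$, write $y=u(se_i)=se_i+\lambda(g(s)e_{i+1}+\xi)$, where $\|\xi\|\leq\lambda'$. Since $v$ does not read coordinate $i$, the map $v-\mathrm{id}$ is invariant under translation along $e_i$. Therefore
$$
\delta:=v_\lambda(y)-y=\lambda\,(v-\mathrm{id})\big(g(s)e_{i+1}+\xi\big).
$$
By (2) and the first fact,
$$
\|\delta-\lambda\lambda'h(g(s))e_j\|\leq\lambda\big(\eta\lambda'+2\eta\|\xi\|\big)\leq3\eta\lambda\lambda' .
$$
In particular, $\|\delta\|\leq\frac52\lambda\lambda'$. The map $u^{-1}-\mathrm{id}$ is $4\eta$-Lipschitz, so
$$
\|w(se_i)-se_i-\delta\|=\|u^{-1}(y+\delta)-u^{-1}(y)-\delta\|\leq10\eta\lambda\lambda' .
$$
Thus $w$ satisfies (2) for $h\circ g$, with amplitude $\lambda\lambda'$ and tolerance $13\eta$. Replacing $\eta$ by $\eta/13$ concludes the proof. ∎

### A.6 Proof of Theorem 2

Let $g:[0,1]\to[0,1]$ be continuous and piecewise affine with $B$ pieces, with $g(0)=0$. Then $g(s)=\sum_{l=1}^B a_l\sigma(s-t_l)$ on $[0,1]$. Compose the maps $x\mapsto x+\lambda a_l\sigma(x_d-t_l)e_j$. Starting from $se_d$, all intermediate points stay within $O(\lambda)$ of $se_d$. The total displacement is therefore $\lambda g(s)e_j+O(\lambda^2)$, uniformly in $s$. Taking $\lambda$ small shows that $g$ is $(d,B)$-realizable. In particular, $\tau^{\circ q}$ is $(d,b^q)$-realizable.

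Now let $h$ be $(i+1,T)$-realizable. Exchanging coordinates $i$ and $i+1$ shows that it is also $(i,T)$-realizable. Applying Proposition 3 a further $q-1$ times, we find that $h^{\circ q}$ is $(i,(2^q-1)T)$-realizable. Using this for $i=d-1,\dots,1$ proves the first statement.

For the second, take $\tau(s)=\min(2s,2-2s)$, $D=q^d$, $j=1$ and $\eta\leq1/4$. At the $2^D+1$ points $s=l2^{-D}$, the function $s\mapsto w(se_1)_1-s$ is alternately at most $\lambda/4$ and at least $3\lambda/4$. A convex set containing three of the corresponding points $se_1$ contains three consecutive ones, so $w$ cannot be affine on it. At least $2^{D-1}$ convex sets are needed. ∎

### A.7 Proof of Theorem 3

**Upper bound.** We prove the bound $2^E$ for every block of consecutive layers. If $L<2R$, it follows from the trivial bound $2^{dL}$.

Suppose that $L\geq2R$. Each layer is the identity plus a map with Lipschitz constant at most $R/L\leq1/2$. It is a bijection by Banach's fixed point theorem. Both the layer and its inverse have Lipschitz constant at most $(1-R/L)^{-1}\leq e^{2R/L}$. Take as pieces the $2^d$ convex sets obtained by prescribing which coordinates are positive. The layers then form a $(2^d,e^{2R})$-chain, whose cells are the linear regions.

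The cells are cones by homogeneity. The cell of the origin is the nonpositive orthant, so no cell equals $\{0\}$. Moreover,
$$
\gamma\leq d+6d^2(2+3R)\leq18d^2(1+R).
$$
The second part of Theorem 1 gives the bound $2^E$.

If $d\leq\ell$, then $\ell\binom{\ell+d-2}{d-2}\leq d\binom{\ell+d-1}{d-1}\leq d(4e\ell/d)^{d-1}$. Consequently,
$$
E\leq19d^3(1+R)\Big(\frac{12e\ell}{d}\Big)^{d-1}\leq(1+R)\Big(\frac{C\log L}{d}\Big)^{d-1}. \tag{3}
$$

**Implementing a word.** Represent $x\in\mathbb R^{d-1}$ by $z=(\rho x,1)\in\mathbb R^d$, where $\rho>0$. The elementary map $x\mapsto x+a\sigma(x_i-t)e_j$ is implemented exactly by three layers:
$$
z\mapsto z-\rho t\,\sigma(z_d)e_i,\qquad z\mapsto z+a\,\sigma(z_i)e_j,\qquad z\mapsto z+\rho t\,\sigma(z_d)e_i .
$$
Each corresponding matrix has at most one nonzero entry, equal to $La$ or $\pm L\rho t$. After padding with zero matrices, a word $w$ of length at most $L/3$ gives a network with $F_{\mathbf W}(\rho x,1)=(\rho w(x),1)$. This network belongs to $\mathcal W$ whenever all coefficients and thresholds satisfy
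$$
|a|\leq\eta_0\quad\text{and}\quad\rho|t|\leq\eta_0,\qquad\text{where }\eta_0=\min\Big(\frac RL,\frac K{2L^2},\frac14\Big). \tag{4}
$$
For a given word, the second condition holds once $\rho$ is small enough.

**Lower bound.** Set
$$
q=\Big\lfloor\frac{\log(L/7)}{d+1}\Big\rfloor,\qquad D=q^{d-1}. \tag{5}
$$
If the constant in the condition $d\leq c\log L$ is small enough, then $q\geq17$ and $q\geq\log L/(4d)$. Theorem 2 in dimension $d-1$ gives a word of weight at most $\eta_0$ and length at most $2^{q(d-1)}\leq L/7$ that requires $2^{D-1}$ convex pieces. Implement it as above. The linear regions cut the hyperplane $\{z_d=1\}$ into convex sets on which the network is affine. Hence $\log\mathcal N(\mathcal W)\geq D-1\geq(q/2)^{d-1}$. ∎

### A.8 Proof of Proposition 4

We use two published facts.

**(a)** Any $S\geq1$ real polynomials of degree at most $\beta\geq1$ in $p$ variables have at most $(8e\beta S)^p$ sign vectors in $\{-,0,+\}^S$. This is a weak form of Warren's bound with zeros allowed (Goldberg and Jerrum, 1995).

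**(b)** If a real matrix $A$ with $d$ columns has rank $d$, the signs of its $d\times d$ minors determine the set of sign vectors of $Ax$, $x\in\mathbb R^d$. In other words, the chirotope of an oriented matroid determines its covectors (Björner et al., 1999, Chapter 3).

Choose affine coordinates on the subspace containing $\mathcal V$. A candidate pattern for a block $I=\{s+1,\dots,t\}$ is a sequence $(S_k)_{k\in I}$ of diagonal matrices with entries in $\{0,1\}$. Put
$$
A_s=I_d,\qquad A_k=\Big(I_d+\frac1LW_kS_k\Big)A_{k-1}.
$$
An input $x$ of the block has this pattern if and only if, for each $k\in I$, the positive coordinates of $A_{k-1}x$ are those selected by $S_k$. Its output is then $A_tx$.

The matrix obtained by stacking $A_s,\dots,A_{t-1}$ has rank $d$. By (b), whether the candidate occurs for some input is determined by the signs of at most $(dL)^d$ polynomials in the parameters, each of degree at most $dL$.

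We now partition $\mathcal V$ in $\ell=\lceil\log L\rceil$ rounds. After round $j$, the list of patterns that occur in each block of level $j$ will be constant on every part. This holds for $j=0$ with a single part, since all $2^d$ patterns occur for one layer.

On a part obtained after round $j$, a block of level $j+1$ has at most $N^2$ candidates, formed by concatenating patterns from the lists of its halves. All lists of level $j+1$ are therefore determined by the signs of at most $LN^2(dL)^d$ polynomials, which are fixed on this part. By (a), the part splits into at most $Y^p$ new parts, where
$$
Y=16eN^2(dL)^{d+2}.
$$
After $\ell$ rounds there are at most $Y^{p\ell}$ parts. On each of them, the whole network has a fixed list of at most $N$ patterns.

Fix $n$ inputs. On each part, their labels are determined by the signs of at most $nN(dL+1)$ polynomials of degree at most $L$. By (a), there are at most $(nY)^p$ labelings per part. If the inputs are shattered, then $2^n\leq n^pY^{p(\ell+1)}$.

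Finally, $p\leq d^2L\leq Y$ and $\log(n/p)\leq1+n/(2p)$. Taking logarithms gives $n\leq2p(\ell+3)\log Y$, as claimed. ∎

### A.9 Proof of Theorem 4

**Upper bounds.** By Section A.7, Proposition 4 applies with $N=2^E$. Since $E\geq3^{d-2}(\ell+18d^2)$, we have $d\log(dL)\leq CE$, and the first statement follows. For the whole class, take $p=d^2L$ and use (3) together with $d^2\leq4^{d-1}$.

**A map that selects a digit.** Define $\tau:[0,1]\to[0,1]$ by
$$
\tau(s)=\begin{cases}8s& s\in[0,1/16],\\ 8s-1& s\in[1/8,3/16],\\ 0& s\in[1/4,5/16],\\ 1& s\in[3/8,1],\end{cases}
$$
and by affine interpolation on the three gaps. It has seven pieces and fixes $0$ and $1$.

Suppose that all base-8 digits of $s$ lie in $\{0,1,2,3\}$. If the first digit is $0$ or $1$, then $\tau$ removes it. If the first digit is $2+y$ with $y\in\{0,1\}$, then $\tau(s)=y$. Thus $\tau^{\circ D}(s)=y$ whenever the first digit larger than $1$ equals $2+y$ and is among the first $D$ digits.

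Take $q$ and $D$ from (5). We apply Theorem 2 in dimension $d-1\geq2$, with output coordinate $2$. It gives $\lambda>0$ and a word $w$ of weight at most $\eta_0$ and length at most $2^{q(d-2)}7^q\leq L/7$ such that
$$
|w(se_1)_2-\lambda\tau^{\circ D}(s)|\leq\lambda/4\qquad\text{for all }s\in[0,1]. \tag{6}
$$

**The points to be shattered.** Choose $J=2^\nu\in(L/24,L/12]$. Since $q\geq17$ and $d\geq3$,
$$
D=q^{d-1}\geq4(d+1)(q+1)\geq4\log(L/7)\geq4\nu .
$$
For $u\in\{0,1\}^\nu$ and $1\leq i\leq D-2\nu$, set
$$
\alpha_u=\sum_{l=1}^\nu u_l8^{-l},\qquad s_{u,i}=\alpha_u+2\cdot8^{-2\nu-i}.
$$
The point $s_{u,i}$ belongs to $I_u=[\alpha_u,\alpha_u+8^{-\nu}/2]$. These intervals are separated by gaps of length at least $8^{-\nu}/2$.

Given labels $y_{u,i}\in\{0,1\}$, let $\theta_u=\sum_i y_{u,i}8^{-2\nu-i}\leq8^{-2\nu}/7$. The only digit of $s_{u,i}+\theta_u$ larger than $1$ is in position $2\nu+i\leq D$ and equals $2+y_{u,i}$. Hence
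$$
\tau^{\circ D}(s_{u,i}+\theta_u)=y_{u,i}. \tag{7}
$$

**Storing the labels.** Let $\phi:\mathbb R\to\mathbb R$ be the identity on $(-\infty,-1]$ and the translation by $\theta_u$ on each $I_u$. Extend the last translation to $+\infty$, and interpolate affinely on the gaps. All slopes of $\phi$ are within $8^{-\nu}$ of $1$. Its possible breakpoints $t_1<\dots<t_{2J}$ lie in $[-1,1]$ and do not depend on the labels.

Let $1+a_l$ be the slope to the right of $t_l$ divided by the slope to its left, and let $\phi_l(s)=s+a_l\sigma(s-t_l)$. Then $\phi=\phi_1\circ\dots\circ\phi_{2J}$. Indeed, both sides are continuous, equal the identity to the left of $t_1$, and have slope $\prod_{l'\leq l}(1+a_{l'})$ on the interval following $t_l$. Moreover,
$$
|a_l|\leq4\cdot8^{-\nu}=4J^{-3}\leq\eta_0,
$$
by the assumption $L\geq C(1+R^{-1}+K^{-1})$.

Apply $\phi$ to the first coordinate and then apply $w$. Implement this word as in Section A.7, and add the layer $z\mapsto z-\frac{\rho\lambda}2\sigma(z_d)e_2$. This uses at most $3(2J+L/7)+1\leq L$ layers. By (4), a sufficiently small $\rho$, independent of the labels, places the network in $\mathcal W$.

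By (6) and (7), the second output coordinate at the input $(\rho s_{u,i}e_1,1)$ is positive exactly when $y_{u,i}=1$. The class is invariant under exchange of the first two coordinates, so
$$
\mathrm{VC}(\mathcal W)\geq J(D-2\nu)\geq\frac{L}{48}\,q^{d-1}\geq L\Big(\frac{c\log L}{d}\Big)^{d-1}.\qquad ∎
$$

**The unconstrained case.** We finally check the orders quoted in Section 4.2. With unconstrained weights, seven elementary maps send $(s,0)$ to $(s,\tau(s))$, and the map $x\mapsto x-\sigma(x_1)e_1$ erases the first coordinate. Alternating the roles of the two coordinates computes $\tau^{\circ D}$ exactly with $8D$ maps. The preceding proof, with an odd $D$ of order $L$, then shatters $\Omega(L^2)$ points. Using the tent map instead gives $2^{\Omega(L)}$ regions. Conversely, there are at most $2^{dL}$ candidate patterns. Using all of them in the last two paragraphs of Section A.8, with no preliminary rounds, bounds the VC dimension by $O(L^2)$ for fixed $d$.

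### A.10 Proof of Corollary 1

We use the fundamental theorem of statistical learning (Shalev-Shwartz and Ben-David, 2014, Theorem 6.8). For a class of binary classifiers with VC dimension $V$, it states that the empirical and population errors differ uniformly by at most $C\sqrt{(V+\log(1/\delta))/n}$, with probability at least $1-\delta$. It also states that learning with sufficiently small constant error and failure probability requires $cV$ observations, even in the realizable case. Both claims follow by inserting the bounds of Theorem 4. ∎
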